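# Which matroids admit contention resolution beyond 1 − 1/e?

Claude

*Autonomous unpublished manuscript*

## Abstract

Every matroid has a $(1-1/e)$-balanced contention resolution scheme, and better factors are known for some special families. We characterize the classes of matroids on which this factor can be improved.

For a matroid $M$ of positive rank, let $\tau(M)$ be the largest $k$ such that, for some $m\ge1$, contracting a set of rank at most $m/k$ produces $m$ independent parallel classes of at least $k$ elements each. We prove that the optimal balancedness of $M$ is
$$1-\frac1e+\Theta\Big(\frac1{\tau(M)}\Big),$$
with absolute constants, and that monotone schemes attain it. Hence a class of matroids beats $1-1/e$ by a fixed margin if and only if $\tau$ is bounded on it. The proof rests on a stability theorem with linear error, valid at every point of every matroid polytope.

As examples, the optimal balancedness is $1-1/e+\Theta(1/\sqrt n)$ for the graphic matroid of $K_n$, while generic rigidity matroids in all dimensions $d\ge2$ beat $1-1/e$ by an absolute constant. We also obtain a dichotomy for maximizing a sum of rank functions from a restriction-closed class under a matroid constraint. The ratio $1-1/e$ can be improved by a constant if $\tau$ is bounded on the class, and doing so is NP-hard otherwise.

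## 1 Introduction

### 1.1 Contention resolution schemes

Contention resolution schemes (CR schemes) were introduced by Chekuri, Vondrák and Zenklusen [3] to round fractional solutions in constrained submodular maximization. Let $M=(N,\mathcal I)$ be a matroid with rank function $r$ and polytope
$$P_{\mathcal I}=\operatorname{conv}\{\mathbf 1_I: I\in\mathcal I\}=\{x\in\mathbb R^N_{\ge0}: x(A)\le r(A)\ \ \forall A\subseteq N\}.$$
For $x\in P_{\mathcal I}$, the random set $R(x)$ contains each $i\in N$ independently with probability $x_i$.

**Definition 1.1.** A *CR scheme* assigns to each $x\in P_{\mathcal I}$ a randomized map $\pi_x$ sending every $A\subseteq\operatorname{supp}(x)$ to an independent subset of $A$. It is *$c$-balanced* if $\mathbb P[i\in\pi_x(R(x))]\ge c\,x_i$ for all $x$ and $i$. It is *monotone* if $\mathbb P[i\in\pi_x(A)]\ge\mathbb P[i\in\pi_x(B)]$ whenever $i\in A\subseteq B\subseteq \operatorname{supp}(x)$.

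We write $c(M)$ for the best possible balancedness. This number is also the correlation gap of the rank function of $M$ [3, 9].

### 1.2 Matroids

We write $\operatorname{cl}$ for the closure, $r(A\mid B)=r(A\cup B)-r(B)$, and $a^+=\max\{a,0\}$. The uniform matroid of rank $k$ on $n$ elements is $U_n^k$.

For $H\subseteq N$, two elements $i,j\notin\operatorname{cl}(H)$ are *parallel in $M/H$* if $r(\{i,j\}\mid H)=1$. This is an equivalence relation, and $\mathcal D(H)$ denotes its set of classes.

**Definition 1.2.** A *$k$-crowd* in $M$ consists of pairwise disjoint sets $C,D_1,\dots,D_m\subseteq N$, with $m\ge1$, such that:

- $|D_1|=\dots=|D_m|=k$;
- the restriction of $M/C$ to $D_1\cup\dots\cup D_m$ is the partition matroid with blocks $D_1,\dots,D_m$ and all capacities equal to one;
- $r(C)\le m/k$.

The *crowding number* $\tau(M)$ is the largest $k$ for which $M$ has a $k$-crowd.

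In words, we look for many large parallel classes, and we may contract a little to find them. Any non-loop gives a $1$-crowd, so $\tau(M)\ge1$ if $M$ has positive rank. Shrinking the blocks gives a $k$-crowd for every $k\le\tau(M)$.

### 1.3 An introductory example

The standard obstruction to beating $1-1/e$ is $U_n^1$, a single large parallel class. Two examples show why Definition 1.2 takes the form it does.

The graphic matroid of $K_n$ has no parallel elements. Call $k$ of its vertices hubs, let $m=n-k$, and put $x_i=1/k$ on each edge between a hub and a non-hub. Then $x\in P_{\mathcal I}$ and $x(N)=m$. The rank of $R(x)$ is at most $k-1$ plus the number of non-hubs it touches. A $c$-balanced scheme therefore satisfies
$$c\le 1-\Big(1-\frac1k\Big)^k+\frac{k-1}{m},$$
which is $1-1/e+O(1/\sqrt n)$ for $k=\lfloor\sqrt n\rfloor$. The parallel classes responsible appear only after a tree on the hubs is contracted.

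On the other hand, $U_n^2$ has $U^1_{n-1}$ as a minor, and yet $c(U_n^2)\ge1-2e^{-2}$ [10]. Here the contraction costs as much rank as it leaves. So contractions must be allowed, but only cheap ones matter. We will show that there is no other obstruction.

### 1.4 Known results and our contributions

The optimal factor for $U_n^1$ is $1-(1-1/n)^n$ [6], and every matroid on $n$ elements achieves it [3]. The thesis [12] asks for classes of matroids on which $1-1/e$ can be improved. It gives explicit optimal schemes for uniform matroids, partition matroids and matroids with disjoint circuits; the first two cases appear in Kashaev and Santiago [10]. The limiting value for uniform matroids goes back to Yan [13].

The closest general result is due to Husić, Koh, Loho and Végh [9], who bound $c(M)$ from below in terms of rank and girth. For fixed girth, their gain over $1-1/e$ is exponentially small in the rank. They call for bounds in terms of further matroid parameters. We know of no earlier condition that is both necessary and sufficient for beating $1-1/e$.

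Our main result, Theorem 3.1, states that every matroid of positive rank satisfies
$$\frac{10^{-8}}{\tau(M)}\ \le\ c(M)-\Big(1-\frac1e\Big)\ \le\ \frac{3}{2\,\tau(M)} .$$
This answers the question of [12] for all classes of matroids, and it determines the gain up to an absolute constant. We have not optimized that constant. Unlike those of [10, 12], our schemes come from a duality argument and have no closed formula.

The work lies in Theorem 2.1. It says that, for every $x\in P_{\mathcal I}$, the gain of $\mathbb E[r(R(x))]$ over $(1-1/e)x(N)$ is proportional to a combinatorial distance from the standard tight example. Section 3.4 estimates $\tau$ for several families, and Section 4 proves the approximability dichotomy.

We use several ideas from earlier work:

- The Poisson clock analysis is due to Calinescu, Chekuri, Pál and Vondrák [2].
- Contracting elements that are too easily spanned appears, in another form, in Feldman, Svensson and Zenklusen [7].
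- Proposition 2.1 is a stability statement for an inequality of Birnbaum, Esary and Marshall [1]. Its proof uses the Fourier decay of a one-sided noise operator, which Filmus, Lifshitz, Minzer and Mossel [8] use for AND testing and credit to Lifshitz.

The stability theorems of [8] and of Ellis, Keller and Lifshitz [4] are related to Proposition 2.1. In our terms, they need each element to be present with probability bounded away from zero, whereas the relevant $x_i$ here are arbitrarily small.

## 2 A stability theorem for the factor 1 − 1/e

### 2.1 The theorem

Throughout this section we fix a matroid $M=(N,\mathcal I)$ and a point $x\in P_{\mathcal I}$. We set
$$\rho=x(N),\qquad F(x)=\mathbb E[r(R(x))],\qquad \Gamma=F(x)-\Big(1-\frac1e\Big)\rho .$$
For $H\subseteq N$, let
$$Q(H)=\sum_{D\in\mathcal D(H)}x(D)\big(1-x(D)\big)^++\sum_{i\in N}x_i^2,$$
and define
$$\Delta=\min_{H\subseteq N}\big(r(H)+Q(H)\big).$$

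**Theorem 2.1.** *For every matroid and every $x\in P_{\mathcal I}$,*
$$\Gamma\le\Delta\le2\cdot10^7\,\Gamma .$$

*Remark.* In the standard tight example, the elements have tiny mass and form parallel classes of mass one. The three terms of $\Delta$ charge for the rank contracted, for classes of mass below one, and for heavy elements.

The first inequality is the easy one.

**Lemma 2.1.** *For every $H\subseteq N$, we have $\Gamma\le r(H)+Q(H)/2$.*

*Proof.* The rank of $R(x)$ is at most $r(H)$ plus the number of classes in $\mathcal D(H)$ that $R(x)$ meets. Let $D$ be a class and $y=x(D)$. Since $0\le e^{-x_i}-(1-x_i)\le x_i^2/2$,
$$\mathbb P[R(x)\cap D\neq\emptyset]\le1-e^{-y}+\tfrac12\sum_{i\in D}x_i^2 .$$
The function $\phi(y)=1-e^{-y}-(1-1/e)y$ vanishes at $0$ and $1$, and $-1\le\phi''\le0$ on $[0,\infty)$. Hence $\phi(y)\le y(1-y)^+/2$. Summing over the classes and using $\sum_Dx(D)\le\rho$ gives the claim. ∎

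### 2.2 Outline of the proof of Theorem 2.1

We let the elements arrive over time, element $i$ at rate $x_i$. The *lifetime* of $i$ is the time until it becomes spanned.

1. We bound $\sum_ix_i^2$ in terms of $\Gamma$ (Section 2.3).
2. We find a set $H$ of rank $O(\Gamma)$ with two properties (Section 2.4). Lifetimes in $M/H$ are nearly exponential with rate one. Moreover, a typical element $j$ has little effect on the lifetime of $i$ unless $j$ is parallel to $i$.
3. We show that many small effects cannot produce an exponential lifetime (Section 2.5).
4. We conclude that nearly all of the rate at which $i$ is spanned comes from its own parallel class, whose mass must therefore be nearly one or more (Section 2.6).

### 2.3 Poisson clocks

Let $T_i$, $i\in N$, be independent exponential variables of rates $x_i$, with $T_i=\infty$ if $x_i=0$. Put $R_t=\{i:T_i\le t\}$, so that $\mathbb P[i\notin R_t]=e^{-tx_i}$. For any $g:2^N\to\mathbb R$, differentiating the product measure gives
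$$\frac{d}{dt}\mathbb E[g(R_t)]=\sum_{j\in N}x_j\,\mathbb E[g(R_t+j)-g(R_t)].\tag{2.1}$$
For $H\subseteq N$, define
$$\gamma_H(t)=\mathbb E[r(R_t\cup H)]-(1-e^{-t})\rho-e^{-t}r(H).$$
The next lemma is the argument of [2], started from $H$ in place of the empty set.

**Lemma 2.2.** *The function $e^t\gamma_H(t)$ is non-decreasing and vanishes at $t=0$. In particular, $\gamma_H(t)\ge0$.*

*Proof.* Let $\psi(t)=\mathbb E[r(R_t\cup H)]$. By (2.1) and $x\in P_{\mathcal I}$,
$$\psi'(t)=\rho-\mathbb E[x(\operatorname{cl}(R_t\cup H))]\ge\rho-\psi(t).$$
Thus $e^t\gamma_H(t)=e^t(\psi(t)-\rho)+\rho-r(H)$ has a non-negative derivative. ∎

Since $1-e^{-x_i}\le x_i$, we get
$$0\le\gamma_\emptyset(1)\le\Gamma.\tag{2.2}$$

**Lemma 2.3.** *We have $\sum_ix_i^2\le9\Gamma$.*

*Proof.* Let $a_i=1-(1-x_i)e^{x_i}=\int_0^{x_i}se^s\,ds$. Then $x_i^2/2\le a_i\le x_i$, so $a\in P_{\mathcal I}$. Let $X=R(a)$ be independent of the clocks. Since $e^{-x_i}(1-a_i)=1-x_i$, the set $R_1\cup X$ is distributed as $R(x)$.

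Applying Lemma 2.2 with $H=X$, and then (2.2) at the point $a$, gives
$$\Gamma\ge\frac1e\,\mathbb E[r(X)]\ge\frac1e\Big(1-\frac1e\Big)a(N)\ge\frac19\sum_ix_i^2 .\qquad∎$$

We also need the following known inequality. A short proof is in the Appendix.

**Lemma 2.4** ([1]). *If $g:2^N\to\{0,1\}$ is non-increasing and $0<t\le1$, then $\mathbb E[g(R_t)]\ge\big(\mathbb E[g(R_1)]\big)^t$.*

### 2.4 Choosing the set H

Let $\beta=1/1100$. From now on, $H$ is a set minimizing $\gamma_H(1)+\beta\,r(H)$. For $i\in N$, define
$$q_i(t)=\mathbb P[i\notin\operatorname{cl}(R_t\cup H)],\qquad 
\delta_i=\int_0^1|q_i(t)-e^{-t}|\,dt+\big(e^{-1}-q_i(1)\big)^+ .$$
Thus $\delta_i$ measures how far the lifetime of $i$ is from exponential.

**Lemma 2.5.** *The following hold.*

*(i) $r(H)\le1100\,\Gamma$ and $\sum_ix_i\delta_i\le1100\,\Gamma$.*

*(ii) If $r(\{i,j\}\mid H)=2$, then for all $t\in[0,1]$,*
$$\mathbb P[i\notin\operatorname{cl}((R_t\cup H)+j)]\ge e^{-t}\Big(1-\frac1{200}-2e\delta_j\Big).$$

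*Proof.* Write $G=\gamma_H(1)\ge0$. Comparing $H$ with $\emptyset$ and using (2.2), we get
$$G+\beta\,r(H)\le\Gamma.\tag{2.3}$$
This bounds $r(H)$. Both parts use the following identity, valid for every $A\subseteq N$:
$$\mathbb E[r(A\mid R_t\cup H)]=e^{-t}r(A\mid H)+\gamma_{H\cup A}(t)-\gamma_H(t).\tag{2.4}$$

(i) Fix $t\in[0,1]$. By Lemma 2.2, $\gamma_{H\cup A}(t)\ge0$ and $\gamma_H(t)\le e^{1-t}G$. So for every independent set $I$, subadditivity and (2.4) give
$$\sum_{i\in I}q_i(t)\ge\mathbb E[r(I\mid R_t\cup H)]\ge e^{-t}\big(|I|-r(H)-eG\big).$$
Let $S=\{i:q_i(t)<e^{-t}\}$. The restriction of $x$ to $S$ is a convex combination of indicator vectors of independent subsets of $S$. Averaging the last inequality over them yields
$$\sum_ix_i\big(e^{-t}-q_i(t)\big)^+\le e^{-t}\big(r(H)+eG\big).\tag{2.5}$$
By (2.1), $\sum_ix_iq_i(t)$ is the derivative of $\mathbb E[r(R_t\cup H)]$. Therefore
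$$\int_0^1\sum_ix_i\big(q_i(t)-e^{-t}\big)\,dt=G-\Big(1-\frac1e\Big)r(H).\tag{2.6}$$
We now use $|a|=a+2(-a)^+$, together with (2.6), the integral of (2.5), and (2.5) at $t=1$:
$$\begin{aligned}\sum_ix_i\delta_i&\le G-\Big(1-\frac1e\Big)r(H)+\Big(2\Big(1-\frac1e\Big)+\frac1e\Big)\big(r(H)+eG\big)\\&=2eG+r(H).\end{aligned}$$
By (2.3), this is at most $\Gamma/\beta$.

(ii) We first show that
$$q_j(1)\le e^{-1}+2\delta_j.\tag{2.7}$$
We may assume that $w=q_j(1)>e^{-1}$. The derivative of $s\mapsto s^t$ is at least $t$ on $(0,1]$. So Lemma 2.4 gives
$$q_j(t)-e^{-t}\ge w^t-e^{-t}\ge t(w-e^{-1}),$$
and integrating over $t$ proves (2.7).

Take $A=\{i,j\}$. The minimality of $H$ gives $\gamma_{H\cup A}(1)-\gamma_H(1)\ge-2\beta$. By (2.4),
$$q_j(1)+\mathbb P[i\notin\operatorname{cl}((R_1\cup H)+j)]=\mathbb E[r(A\mid R_1\cup H)]\ge\frac2e-2\beta .$$
Put $z=1-1/200-2e\delta_j$. From (2.7) and $2e\beta\le1/200$, we obtain
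$$\mathbb P[i\notin\operatorname{cl}((R_1\cup H)+j)]\ge z/e.$$
The claim is trivial if $z\le0$ or $t=0$. Otherwise, Lemma 2.4 bounds the probability at time $t$ from below by $(z/e)^t\ge ze^{-t}$. ∎

### 2.5 Nearly exponential lifetimes

This subsection does not involve matroids. The framework is the following.

- $V$ is a finite set with rates $x\in[0,1]^V$, and $R_t\subseteq V$ is defined as before.
- $g:2^V\to\{0,1\}$ is non-increasing, with $g(\emptyset)=1$.
- $u(t)=\mathbb E[g(R_t)]$, which is positive because $R_t$ may be empty.
- $p_j(t)=\mathbb E[g(R_t)-g(R_t+j)]\ge0$ is the probability that adding $j$ changes $g$.

By (2.1), $-u'(t)=\sum_jx_jp_j(t)$.

**Lemma 2.6.** *For all $t,\theta\in(0,1]$,*
$$u(t)^2\big(1-u(\theta t)\big)\le2\theta\sum_jx_jp_j(t)^2+\theta^2\big(1-u(t)\big).$$

*Proof.* We bound the variance of $h=\mathbb E[g(R_t)\mid R_{\theta t}]$ from both sides.

Since $R_{\theta t}\subseteq R_t$, the variable $h$ vanishes whenever $g(R_{\theta t})=0$. By Cauchy–Schwarz,
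$$u(t)^2=\mathbb E[h\,g(R_{\theta t})]^2\le\mathbb E[h^2]\,u(\theta t).$$
Hence
$$\operatorname{Var}h\ge u(t)^2\Big(\frac1{u(\theta t)}-1\Big)\ge u(t)^2\big(1-u(\theta t)\big).$$

For the upper bound, discard the elements with $x_j=0$. Put $a_j=e^{-tx_j}$ and
$$\chi_j=\frac{\mathbf 1[j\notin R_t]-a_j}{\sqrt{a_j(1-a_j)}}.$$
Expand $g(R_t)=\sum_{S\subseteq V}\hat g_S\prod_{j\in S}\chi_j$ in this orthonormal basis.

Let $b_j=\mathbb E[g(R_t)\mid j\notin R_t]-\mathbb E[g(R_t)\mid j\in R_t]$. Then $\hat g_{\{j\}}=\sqrt{a_j(1-a_j)}\,b_j$ and $p_j(t)=a_jb_j$. Therefore
$$\hat g_{\{j\}}^2=(e^{tx_j}-1)\,p_j(t)^2 .$$

Given $R_{\theta t}$, the $\chi_j$ are independent, and
$$\mathbb P[j\notin R_t\mid R_{\theta t}]=e^{-(1-\theta)tx_j}\,\mathbf 1[j\notin R_{\theta t}].$$
So $h=\sum_S\hat g_S\prod_{j\in S}\eta_j$, where the variables $\eta_j=\mathbb E[\chi_j\mid R_{\theta t}]$ are independent, have mean zero, and have variance
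$$\sigma_j=\frac{e^{\theta tx_j}-1}{e^{tx_j}-1}\le\theta .$$
The last inequality follows from the convexity of the exponential. Separating the sets of size one from the larger ones gives
$$\operatorname{Var}h=\sum_{S\ne\emptyset}\hat g_S^2\prod_{j\in S}\sigma_j\le\sum_j(e^{\theta tx_j}-1)\,p_j(t)^2+\theta^2\operatorname{Var}g(R_t).$$
Finally, $e^{\theta tx_j}-1\le2\theta x_j$ and $\operatorname{Var}g(R_t)\le1-u(t)$. ∎

The next proposition says that if the $p_j$ are small, then $u$ can be close to $e^{-\lambda t}$ only when $\lambda$ is itself small.

**Proposition 2.1.** *Let $0<\lambda\le1$ and $\varepsilon(t)=u(t)-e^{-\lambda t}$. Suppose that numbers $w_j\ge0$ satisfy*
$$p_j(t)\le\varepsilon(t)^++\frac1{200}+w_j\qquad\text{for all }j\in V,\ t\in[0,1].\tag{2.8}$$
*Then $\lambda\le4000\,\delta+72J$, where*
$$\delta=\int_0^1|\varepsilon(t)|\,dt+(-\varepsilon(1))^+,\qquad J=\sum_jx_jw_j\int_0^1p_j(t)\,dt .$$

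*Proof.* We may assume that $\delta\le1/30$. Then $u(t)\ge u(1)\ge e^{-1}-\delta\ge1/3$ on $[0,1]$. We integrate Lemma 2.6 over $t\in[0,1]$ with $\theta=1/30$.

For the left-hand side, we use $1-e^{-s}\ge s-s^2/2$:
$$\int_0^1\big(1-u(\theta t)\big)\,dt\ge\frac{\lambda\theta}2-\frac{\lambda^2\theta^2}6-\frac\delta\theta\ge0.49\,\lambda\theta-\frac\delta\theta .$$

For the right-hand side, note that
$$\int_0^1(1-u)\le\frac\lambda2+\delta,\qquad\int_0^1(-u')=1-u(1)\le\lambda+\delta .$$
Since $-u'=\lambda e^{-\lambda t}-\varepsilon'$ and $\varepsilon(0)=0$, we also have
$$\int_0^1\varepsilon^+\cdot(-u')=\int_0^1\varepsilon(t)^+\lambda e^{-\lambda t}\,dt-\tfrac12\big(\varepsilon(1)^+\big)^2\le\delta .$$
Applying (2.8) to one factor of $p_j^2$ now gives
$$\int_0^1\sum_jx_jp_j(t)^2\,dt\le\delta+\frac{\lambda+\delta}{200}+J .$$

Combining these estimates and dividing by $\theta$, we obtain
$$\frac{0.49\,\lambda-900\,\delta}9\le\frac\lambda{100}+2.01\,\delta+2J+\frac{\lambda}{60}+\frac\delta{30}.$$
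As $\frac{0.49}9-\frac1{100}-\frac1{60}=\frac1{36}$, it follows that $\lambda/36\le103\,\delta+2J$. ∎

### 2.6 Proof of Theorem 2.1

Lemma 2.1 gives $\Gamma\le\Delta$. For the other inequality, let $H$ be the set from Section 2.4, and define
$$p_{ij}(t)=\mathbb P\big[i\notin\operatorname{cl}(R_t\cup H),\ i\in\operatorname{cl}((R_t\cup H)+j)\big].$$
The exchange property of the closure gives $p_{ij}=p_{ji}$. Hence, by (2.1), for every $j$,
$$\int_0^1\sum_ix_ip_{ij}(t)\,dt=q_j(0)-q_j(1)\le1.\tag{2.9}$$

We claim that every $D\in\mathcal D(H)$ and $i\in D$ satisfy
$$\big(1-x(D)\big)^+\le4000e\,\delta_i+144e^2\sum_jx_j\delta_j\int_0^1p_{ij}(t)\,dt.\tag{2.10}$$

We may assume that $y=x(D)<1$. We apply Proposition 2.1 with
$$\lambda=1-y,\qquad V=N\setminus D,\qquad g(A)=\mathbf 1[i\notin\operatorname{cl}(A\cup H)],\qquad w_j=2e\delta_j .$$
If $R_t$ meets $D$, then $i\in\operatorname{cl}(R_t\cup H)$. The set $R_t$ misses $D$ with probability $e^{-yt}$, independently of $R_t\cap V$. Therefore, for $j\in V$,
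$$u(t)=e^{yt}q_i(t),\qquad p_j(t)=e^{yt}p_{ij}(t),\qquad\varepsilon(t)=e^{yt}\big(q_i(t)-e^{-t}\big).$$

Let us check (2.8). If $j\in\operatorname{cl}(H)$, then $p_j=0$. Every other $j\in V$ has $r(\{i,j\}\mid H)=2$, so Lemma 2.5(ii) gives
$$\begin{aligned}u(t)-p_j(t)&=e^{yt}\,\mathbb P[i\notin\operatorname{cl}((R_t\cup H)+j)]\\&\ge e^{-\lambda t}\Big(1-\frac1{200}-w_j\Big)\ge e^{-\lambda t}-\frac1{200}-w_j .\end{aligned}$$
This implies (2.8). Since $e^{yt}\le e$, the quantities in Proposition 2.1 satisfy
$$\delta\le e\,\delta_i,\qquad J\le2e^2\sum_jx_j\delta_j\int_0^1p_{ij}(t)\,dt,$$
and (2.10) follows.

Multiply (2.10) by $x_i$ and sum over all $i\notin\operatorname{cl}(H)$. By (2.9) and Lemma 2.5(i),
$$\sum_{D\in\mathcal D(H)}x(D)\big(1-x(D)\big)^+\le(4000e+144e^2)\sum_ix_i\delta_i\le12000\cdot1100\,\Gamma .$$
Adding $r(H)\le1100\,\Gamma$ and $\sum_ix_i^2\le9\Gamma$, we conclude that $\Delta\le2\cdot10^7\,\Gamma$. ∎

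## 3 The optimal balancedness of an arbitrary matroid

### 3.1 The CR scheme

Here is our main theorem.

**Theorem 3.1.** *Let $M$ be a matroid of positive rank. Then $M$ has a monotone $c$-balanced CR scheme with*
$$c=1-\frac1e+\frac{10^{-8}}{\tau(M)} .$$
*It has no $c$-balanced CR scheme, monotone or not, with*
$$c>1-\frac1e+\frac3{2\tau(M)} .$$

**Corollary 3.1.** *A class $\mathcal C$ of matroids of positive rank satisfies $\inf_{M\in\mathcal C}c(M)>1-1/e$ if and only if $\sup_{M\in\mathcal C}\tau(M)<\infty$.*

As in [3], the scheme is a mixture of greedy algorithms. It uses a distribution $\mu_x$ on the orderings of $N$, which we choose below.

**Algorithm 3.1.** The input is $x\in P_{\mathcal I}$ and $A\subseteq\operatorname{supp}(x)$.

- Draw an ordering $\sigma$ from $\mu_x$.
- Scan $A$ in the order $\sigma$, and keep each element that is not spanned by the earlier elements of $A$.

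The next lemma is known [3, 9]. We include its short proof.

**Lemma 3.1.** *If $c\ge0$ and $F(x)\ge c\,x(N)$ for all $x\in P_{\mathcal I}$, then the distributions $\mu_x$ can be chosen so that Algorithm 3.1 is $c$-balanced.*

*Proof.* Fix $x$. The function $\varphi(S)=\mathbb E[r(R(x)\cap S)]$ is monotone and submodular, with $\varphi(\emptyset)=0$. Applying the hypothesis to the restriction of $x$ to $S$ gives $c\,x(S)\le\varphi(S)$. So $cx$ lies in the polymatroid of $\varphi$.

By Edmonds' theorem [11, Chapter 44], $cx$ is dominated by a convex combination of the vectors $z^\sigma$ given by
$$z_i^\sigma=\varphi(S_i^\sigma+i)-\varphi(S_i^\sigma),$$
where $S_i^\sigma$ is the set of elements preceding $i$ in $\sigma$. Now $z^\sigma_i$ is exactly the probability that the scan of $R(x)$ in the order $\sigma$ keeps $i$. We take $\mu_x$ to be the coefficients of the combination. ∎

**Lemma 3.2.** *For every $x\in P_{\mathcal I}$, we have $\Delta\ge\rho/(4\tau(M))$.*

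*Proof.* Let $k=\tau(M)+1$, and let $H$ attain the minimum in the definition of $\Delta$. Call a class of $\mathcal D(H)$ *large* if it has at least $k$ elements. Every other class $D$ satisfies
$$x(D)\le2k\Big(x(D)\big(1-x(D)\big)^++\sum_{i\in D}x_i^2\Big).$$
Indeed, if $x(D)\le1/2$, the first term suffices. Otherwise, $\sum_{i\in D}x_i^2\ge x(D)^2/k\ge x(D)/(2k)$.

Let $U$ be the union of the large classes, and let $m=r(U\mid H)$. Then
$$\rho\le x(U\cup\operatorname{cl}(H))+2kQ(H)\le m+r(H)+2kQ(H).$$
Suppose that $m>k\,r(H)$. A basis of $U$ in $M/H$ meets $m\ge1$ distinct large classes. Taking $k$ elements from each of them, together with $C=H$, gives a $k$-crowd. This contradicts $k>\tau(M)$.

Hence $m\le k\,r(H)$, and
$$\rho\le(k+1)\,r(H)+2kQ(H)\le2k\Delta\le4\tau(M)\Delta.\qquad∎$$

*Proof of the balancedness in Theorem 3.1.* Theorem 2.1 and Lemma 3.2 give
$$\Gamma\ge\frac{\rho}{8\cdot10^7\,\tau(M)}\qquad\text{for every }x\in P_{\mathcal I}.\tag{3.1}$$
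The claimed balancedness now follows from Lemma 3.1. ∎

### 3.2 Optimality

Let $C,D_1,\dots,D_m$ be a $k$-crowd with $k=\tau(M)$. Put $x_i=1/k$ on the blocks and $x_i=0$ elsewhere. Every transversal of the blocks is independent in $M/C$, and hence in $M$. So $x\in P_{\mathcal I}$ and $\rho=m$.

Each class of $\mathcal D(C)$ has mass $0$ or $1$, so $Q(C)=\sum_ix_i^2=m/k$. By Lemma 2.1, $\Gamma\le3m/(2k)$. A $c$-balanced scheme outputs an independent subset of $R(x)$ of expected size at least $cm$. Therefore
$$cm\le F(x)\le\Big(1-\frac1e+\frac3{2k}\Big)m .\qquad∎$$

### 3.3 Monotonicity

For a fixed $\sigma$, Algorithm 3.1 keeps $i\in A$ if and only if $i\notin\operatorname{cl}(A\cap S_i^\sigma)$. Enlarging $A$ can only destroy this property, and $\mu_x$ does not depend on $A$. The scheme is therefore monotone, which completes the proof of Theorem 3.1. ∎

### 3.4 Applications to particular matroids

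Theorem 3.1 reduces the estimation of the gain over $1-1/e$ to a deterministic question.

**Proposition 3.1.**

*(i) The graphic matroid of $K_n$, $n\ge2$, has $\tau=\lfloor\sqrt n\rfloor$. Its optimal balancedness is $1-1/e+\Theta(1/\sqrt n)$.*

*(ii) For $d\ge2$, the generic $d$-dimensional rigidity matroid of a simple graph with at least one edge has $\tau\le4$. Its optimal balancedness is at least $1-1/e+10^{-8}/4$.*

*(iii) A matroid of rank $n$ and finite girth $g\ge3$ has $\tau\le n/(g-2)$. Its optimal balancedness is at least $1-1/e+10^{-8}(g-2)/n$.*

*Proof.* (i) The construction of Section 1.3, with $C$ a spanning tree on the hubs, is a $k$-crowd whenever $k-1\le(n-k)/k$. This condition is equivalent to $k^2\le n$.

Conversely, consider a $k$-crowd with $k\ge2$, and let $\ell=r(C)$. The graph is simple, so $\ell\ge1$ and $m\ge k\ell>\ell$. The graph formed by $C$ has at most $\ell$ components with more than one vertex. Edges between such components have rank less than $\ell$ in $M/C$. Hence some block joins a singleton component to another component, which must have at least $k$ vertices. Thus $\ell\ge k-1$, and
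$$n-1\ge\ell+m\ge(k+1)\ell\ge k^2-1.$$

(ii) In this matroid, each edge $vw$ is represented by a vector of $(\mathbb R^d)^{\text{vertices}}$, with entries $p_v-p_w$ at $v$ and $p_w-p_v$ at $w$, for generic points $p_v\in\mathbb R^d$. Any $d$ or fewer edge directions at a vertex are linearly independent. So every vertex of a circuit has degree at least $d+1$ in that circuit.

Consider a $k$-crowd with $k\ge2$. We may assume that $C$ is independent. Each edge $i$ of a block lies in a circuit contained in $C+i+j$, where $j$ is another edge of that block. Both ends of $i$ therefore have degree at least $d-1$ in $C$.

There are at most $2|C|/(d-1)$ such vertices. The edges among them have rank at most $2d|C|/(d-1)\le4|C|$. Hence $1\le m\le4|C|$, and $k\le m/|C|\le4$.

(iii) If $k\ge2$, a basis of $C$ together with two elements of one block is dependent. So $r(C)\ge g-2$, and $k\le m/r(C)\le n/(g-2)$. For $k=1$, the bound holds because $n\ge g-1$. ∎

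*Remark.* Graphic matroids are the rigidity matroids of dimension one, so (i) and (ii) show a change of behaviour between dimensions one and two. For fixed $d$, the rigidity matroids of complete graphs have bounded girth and an unbounded ratio of size to rank. Thus neither large girth nor sparsity accounts for (ii). For fixed girth, part (iii) improves the gain in [9] from exponentially small to inverse linear in the rank.

## 4 A dichotomy for sums of rank functions

Let $\mathcal C$ be a class of matroids that is closed under isomorphism and restriction and contains a matroid of positive rank. Let $\tau(\mathcal C)$ be the supremum of $\tau$ over its members of positive rank.

In the problem $\mathrm{RankSum}(\mathcal C)$, we are given a constraint matroid on a finite set $V$, and matroids $M_1,\dots,M_s\in\mathcal C$ on subsets $N_1,\dots,N_s$ of $V$. All are given by independence oracles. The goal is to find an independent set $X$ of the constraint matroid that maximizes
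$$f(X)=\sum_{a=1}^sr_a(X\cap N_a).$$
Maximum coverage is the case in which every $M_a$ is uniform of rank one and the constraint is a cardinality bound.

**Theorem 4.1.**

*(i) If $\tau(\mathcal C)<\infty$, then $\mathrm{RankSum}(\mathcal C)$ has a randomized polynomial-time algorithm with expected approximation ratio at least $1-1/e+10^{-8}/\tau(\mathcal C)$.*

*(ii) If $\tau(\mathcal C)=\infty$, then for every $\varepsilon>0$ it is NP-hard to approximate $\mathrm{RankSum}(\mathcal C)$ within $1-1/e+\varepsilon$. This holds even for a partition matroid constraint and explicitly given $M_a$ of size bounded in terms of $\mathcal C$ and $\varepsilon$.*

We use Feige's theorem in the following form.

**Theorem 4.2** ([5, Section 5]). *For every $\eta>0$ there is an integer $k_0$ with the following property. Given a family $\mathcal S$ of subsets of a universe $U$, in which each point lies in at most $k_0$ sets, and a budget $b$, it is NP-hard to distinguish between these two cases:*

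- *some $b$ sets cover $U$;*
- *any $b$ sets cover at most $(1-1/e+\eta)|U|$ points.*

The bound $k_0$ is read off from the construction in [5]. A point lies in at most one set for each prover and each answer. The number of provers and the length of the answers depend only on $\eta$.

*Proof of Theorem 4.1.* (i) We use the algorithm of [2], whose connection with $c(M)$ is pointed out in [9]. Maximize $\sum_ay^a(N_a)$ over $x$ in the constraint polytope and $y^a$ in the polytope of $M_a$, subject to $y^a\le x|_{N_a}$. This linear program is a relaxation of the problem and can be solved in polynomial time.

Pipage rounding [2] turns $x$ into a feasible set of expected value at least
$$\mathbb E[f(R(x))]\ge\sum_a\mathbb E[r_a(R(y^a))].$$
Applying (3.1) to each term of positive rank gives the claimed ratio.

(ii) Let $\eta=\varepsilon/3$ and $k=\max\{k_0,\lceil1/\eta\rceil\}$. Fix a matroid $M\in\mathcal C$ with a $k$-crowd $C,D_1,\dots,D_m$. This is a finite object that does not depend on the input. If $Y\subseteq D_1\cup\dots\cup D_m$ meets exactly $h$ blocks, then
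$$h\le r(Y)\le h+r(C)\le h+\eta m.\tag{4.1}$$

Take an instance of Theorem 4.2. Let $V=\{1,\dots,m\}\times\mathcal S$, and allow at most $b$ elements from each part $\{\ell\}\times\mathcal S$. For $v\in U$, let $\mathcal S_v$ be the family of sets containing $v$. Since $|\mathcal S_v|\le k$, we can identify $\{\ell\}\times\mathcal S_v$ with a subset of $D_\ell$ for each $\ell$. This defines a matroid $M_v\in\mathcal C$ on $\{1,\dots,m\}\times\mathcal S_v$, isomorphic to a restriction of $M$.

For $X\subseteq V$, let $\operatorname{cov}_\ell(X)$ be the number of points covered by the sets that $X$ selects in part $\ell$. Summing (4.1) over $v\in U$ gives
$$\sum_{\ell=1}^m\operatorname{cov}_\ell(X)\le f(X)\le\sum_{\ell=1}^m\operatorname{cov}_\ell(X)+\eta m|U| .$$
The optimum is therefore at least $m|U|$ in the first case of Theorem 4.2, and at most $(1-1/e+2\eta)\,m|U|$ in the second. An approximation within $1-1/e+\varepsilon$ would distinguish the two cases. ∎

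## 5 Conclusion and outlook

We have shown that the gain of optimal contention resolution over $1-1/e$ is governed, up to absolute constants, by the crowding number. The only obstruction is a partition matroid with large blocks, reached by a cheap contraction. The same obstruction decides whether sums of rank functions from a class are as hard to maximize as coverage functions.

Several questions remain. The constant $10^{-8}$ is surely far from the truth. A closed-form scheme in the spirit of [10, 12] with a gain of order $1/\tau(M)$ would be valuable. We also do not know whether bounded crowding number suffices to beat $1-1/e$ when the elements arrive online in random order. Finally, one may ask for an analogue of Theorem 2.1 for general monotone submodular functions, with coverage functions in the role of partition matroids.

## A Appendix

*Proof of Lemma 2.4.* We use induction on $|N|$. If $N=\emptyset$, then $g$ is the constant $0$ or $1$, and the claim is clear.

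Otherwise, fix $j\in N$ and put $a=e^{-x_j}$. Let
$$v_0=\mathbb E[g(R_1-j)],\qquad v_1=\mathbb E[g(R_1+j)],$$
so that $v_0\ge v_1$ and $\mathbb E[g(R_1)]=v_1+a(v_0-v_1)$. Applying the induction hypothesis to the functions $A\mapsto g(A)$ and $A\mapsto g(A+j)$ on $N-j$ gives
$$\mathbb E[g(R_t)]\ge a^tv_0^t+(1-a^t)v_1^t=v_1^t+(av_0)^t-(av_1)^t .$$
The map $s\mapsto s^t$ is concave and $av_1\le v_1$. Hence
$$(av_0)^t-(av_1)^t\ge\big(v_1+a(v_0-v_1)\big)^t-v_1^t .$$
Combining the two displays proves the lemma. ∎

## References

[1] Z. W. Birnbaum, J. D. Esary and A. W. Marshall. A stochastic characterization of wear-out for components and systems. *Annals of Mathematical Statistics* 37, 1966.

[2] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007. Expanded version in *SIAM Journal on Computing* 40, 2011.

[3] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43, 2014.

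[4] D. Ellis, N. Keller and N. Lifshitz. On a biased edge isoperimetric inequality for the discrete cube. arXiv:1702.01675.

[5] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

[6] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: improving the factor of 1 − 1/e. *FOCS*, 2006.

[7] M. Feldman, O. Svensson and R. Zenklusen. Online contention resolution schemes. *SODA*, 2016.

[8] Y. Filmus, N. Lifshitz, D. Minzer and E. Mossel. AND testing and robust judgement aggregation. arXiv:1911.00159.

[9] E. Husić, Z. K. Koh, G. Loho and L. A. Végh. On the correlation gap of matroids. arXiv:2209.09896.

[10] D. Kashaev and R. Santiago. A simple optimal contention resolution scheme for uniform matroids. arXiv:2105.11992.

[11] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[12] Thesis on optimal monotone contention resolution schemes for uniform matroids, partition matroids and matroids with pairwise disjoint circuits. This is the starting point of the present paper; see also [10].

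[13] Q. Yan. Mechanism design via correlation gap. *SODA*, 2011.
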